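# Safe Deployment over a Deterministic Ranker: In Tabular Counterfactual Learning to Rank, Pooling Q Queries Saves Only a Factor log Q

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe counterfactual learning to rank (CLTR) aims to improve a production ranker from click logs without making it worse. The exposure-based risk term of Gupta, Oosterhuis and de Rijke shrinks with the total size of the log, which suggests that many queries can make up for few interactions per query. We determine how far this is possible for a deterministic production ranker, position-based clicks and unrestricted relevances.

Suppose that each of $Q$ queries has $K$ documents and $n$ logged interactions, and that rank $k$ is examined with probability $\alpha_k=k^{-\eta}$, where $\eta>1/2$. Let the allowed failure probability be $\delta\le 1/10$, with $Q\ge(K/\delta)^3$ and $n\alpha_K\ge 24\log Q$. We prove that the suboptimality at which a safe, strict improvement can be guaranteed is
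$$\Theta\big(1/\sqrt{n\alpha_K\log Q}\big),$$
with constants that depend only on $\eta$, and not on the list length. In contrast, for any fixed, strictly decreasing position bias and large $n$ and $Q$, exposure-based risk minimization over all policies harms a ranker whose suboptimality is of order $1/\sqrt n$, for every value of its confidence parameter. In this regime its data requirement can be reduced by a factor of order $\log Q$, and no further.

## 1 Introduction

Counterfactual learning to rank optimizes rankers from logged clicks, using inverse propensity scoring (IPS) to remove position bias [8]. Because IPS estimates are noisy, the learned ranker can be worse than the one that produced the log.

**Safe CLTR.** Gupta, Oosterhuis and de Rijke [5] address this by subtracting a risk term from the IPS estimate. The term measures how differently two policies distribute exposure over documents, and it decays as $N^{-1/2}$ in the number $N$ of interactions. Unlike action-based risk, it is finite between two different deterministic rankings. Their method can therefore learn from a production ranker that never randomizes.

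**The limits of safe CLTR.** Their bound concerns the evaluation of one fixed policy. It leaves open how much data is needed to *find* a policy that beats production. The deterministic case has a special difficulty: every possible change moves exposure towards documents that production ranks lower. If production is usually right, changes made on weak evidence lose on average, and these losses do not cancel across queries.

**Main contributions.** We consider a deterministic logging policy, a known and strictly decreasing position bias, and $Q$ queries with $n$ interactions each. Relevances and policies are tabular, that is, unrestricted across queries. We call the utility gap between the best policy and production the *headroom*.

1. We prove a lower bound for all learners in terms of the divergence of [5] (Theorem 4.1). If $n\alpha_K\ge2\log Q$, there are instances with headroom of order $(n\log Q)^{-1/2}$ on which safe learners must, with high probability, leave all exposure unchanged.
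2. We give a polynomial-time safe learner that attains this rate when $Q\ge(K/\delta)^3$ and $n\alpha_K\ge24\log Q$ (Theorem 5.2). The bounds match uniformly in $K$ for $\alpha_k=k^{-\eta}$ with $\eta>1/2$. This includes the common choice $1/k$ and the choice $1/k^2$ of [5].
3. For fixed position bias and large $n$ and $Q$, we show that exposure-based risk minimization needs headroom of order $n^{-1/2}$, however its confidence parameter is tuned (Theorem 6.2).

## 2 Related Work

### 2.1 Safety in counterfactual learning to rank

Counterfactual risk minimization (CRM) was introduced for bandits by Swaminathan and Joachims [14]. Gupta et al. adapted it to exposure [5], and later to trust bias and doubly robust estimation [6]. Thomas et al. [15] and Jagerman et al. [7] use confidence bounds to decide whether to deploy a policy. Oosterhuis and de Rijke [11] do so for tabular rankers, with a held-out bound on the *difference* between two policies. BubbleRank [10] re-ranks safely online through adjacent swaps.

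Our learner borrows the held-out relative test and the adjacent swaps. What is new is the choice of candidates to test, and the proof that this choice is optimal. To the best of our knowledge, no matching lower and upper bounds were known for safely improving a deterministic ranker from its logs.

### 2.2 Lower bounds and compound decisions

Lower bounds for offline bandits, such as those of Rashidinejad et al. [12], concern regret against the best policy. Large regret does not rule out improving on a baseline. Bastani et al. [1] study finding an improving policy as a problem in its own right, outside ranking, and prove lower bounds for it.

For $K=2$, our problem is a compound decision problem in the sense of Robbins [13], whose two-point prior we use. Chen et al. [4] bound regret within a given class of selection rules for such problems. We ask instead when *any* rule beats the status quo.

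Testing whether production is optimal resembles testing positivity or monotonicity [9]. For a Gaussian orthant in dimension $Q$, Blanchard et al. [2] prove a lower bound of order $n^{-1/2}(\log Q)^{-3/2}$ per coordinate. Our bound for improvement is larger by a factor $\log Q$ and does not go through a testing reduction.

## 3 Background

### 3.1 Counterfactual learning to rank with deterministic logging

There are $Q$ equally likely queries, each with $K\ge2$ documents. The logging policy $\pi_0$ always shows document $k$ at rank $k$. The examination probabilities $1\ge\alpha_1>\dots>\alpha_K>0$ are known, and we write
$$Z=\sum_k\alpha_k,\qquad \beta_k=\alpha_k-\alpha_{k+1}.$$

An *instance* is an array of relevances $r_{qk}\in[0,1]$. Every query is logged $n$ times, so $N=nQ$. All clicks are independent, and document $k$ of query $q$ is clicked with probability $\alpha_kr_{qk}$.

A policy $\pi$ assigns to each query an arbitrary distribution over rankings, with expected exposure vector $\rho_q\in\mathbb R^K$. Writing $\operatorname{avg}_q$ for the mean over queries, the gain of $\pi$ in expected clicks and the headroom are
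$$\Delta(\pi)=\operatorname{avg}_q\langle\rho_q-\alpha,r_q\rangle,\qquad H=\max_\pi\Delta(\pi).$$

Call $x\in\mathbb R^K$ a *promotion* if $x=\sum_{k<K}a_k(e_{k+1}-e_k)$ with all $a_k\ge0$. Equivalently, $x$ sums to zero and has nonpositive prefix sums. We use three facts.

- Every exposure change $\rho_q-\alpha$ is a promotion.
- Given promotions $x_1,\dots,x_Q$, the exposures $\alpha+\epsilon x_q$ are feasible for small $\epsilon>0$. To realize them, swap ranks $k$ and $k+1$ with probability $\epsilon a_{qk}/\beta_k$, on mutually exclusive events.
- For an interval $I$ of ranks, let $e(I)=\mathbf 1_I/|I|$. If $I$ lies entirely before $J$, then $e(J)-e(I)$ is a promotion.

We write $r_q(I)=\langle e(I),r_q\rangle$ for the mean relevance on $I$. Unmarked norms are Euclidean, and $\log$ is the natural logarithm.

### 3.2 Exposure-based risk minimization

Let $\hat r_{qk}$ be the click count divided by $n\alpha_k$. In our setting, exposure-based CRM [5] with confidence parameter $\delta'$ maximizes
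$$\operatorname{avg}_q\langle\rho_q,\hat r_q\rangle-\sqrt{\frac ZN\,\frac{1-\delta'}{\delta'}\,d_2},\qquad d_2=1+\frac1Z\operatorname{avg}_q\sum_k\frac{(\rho_{qk}-\alpha_k)^2}{\alpha_k}.\tag{1}$$
The choice $\delta'=1$ gives plain IPS. By convexity and the rearrangement inequality, $d_2$ is largest for the reversed ranking. We define $\chi>0$ by
$$\chi^2=Z\big(\max_\pi d_2-1\big)=\sum_k\frac{(\alpha_{K+1-k}-\alpha_k)^2}{\alpha_k}.\tag{2}$$

### 3.3 The threshold for safe improvement

A *learner* is a possibly randomized map from logs to policies, and $\Delta$ denotes the gain of its output. It is *$\delta$-safe* if $\Pr(\Delta<0)\le\delta$ on every instance.

The *improvement threshold* $H^*$ is the infimum of all $h$ for which some $\delta$-safe learner achieves $\Pr(\Delta>0)\ge1-\delta$ on every instance with $H\ge h$. We study it under the conditions
$$\delta\le1/10,\qquad Q\ge(K/\delta)^3,\qquad n\alpha_K\ge24\log Q.\tag{3}$$

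## 4 An Exposure-Based Lower Bound for Safe CLTR

We construct instances in which production is optimal on most queries and exactly reversed on the others. The relevance differences are small enough that the log is unlikely to single out any query as probably reversed.

**Theorem 4.1.** *Let $1\le\ell\le n\alpha_K$ and $h=\chi/(64\sqrt{n\ell})$. There is a distribution over instances under which $QH/h\sim\mathrm{Binomial}(Q,1/16)$ and every learner satisfies:*

1. *$\mathbb E\Delta\le16e^{-\ell}\,\mathbb EH$;*
2. *$\Pr(\Delta>0)\le1/5+Qe^{-\ell}$;*
3. *if the learner is $\delta$-safe, it changes any exposure with probability at most $5\delta/4+Qe^{-\ell}$.*

*Consequently, under (3),*
$$H^*\ge\frac{\chi}{3000\sqrt{n\log Q}}.$$

*Proof.* Let $v_k=\alpha_{K+1-k}/\alpha_k-1$. This sequence is strictly increasing, and $\sum_k\alpha_kv_k^2=\chi^2$. Draw independent signs $\xi_q$ with $\Pr(\xi_q=1)=1/16$, and set
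$$r_{qk}=\tfrac12+\xi_q\theta v_k,\qquad\theta=\frac1{64\chi\sqrt{n\ell}}.$$
Since $\alpha_Kv_k^2\le\chi^2$ and $n\alpha_K\ge\ell$, we have $\theta|v_k|\le1/(64\ell)$. All relevances thus lie in $[1/4,3/4]$.

For a policy, put $\sigma_q=\theta\langle\rho_q-\alpha,v\rangle$. Because $\rho_q-\alpha$ is a promotion, $\sigma_q\ge0$, with equality only if $\rho_q=\alpha$. The maximum of $\sigma_q$ is $\theta\chi^2=h$, attained by the reversed ranking. Moreover,
$$\Delta=\operatorname{avg}_q\xi_q\sigma_q,\tag{4}$$
which gives the stated law of $H$.

Let $Y_q$ be the log-likelihood ratio of $\xi_q=1$ against $\xi_q=-1$. Given $\xi_q$, it is a sum of $nK$ independent terms. A term $y$ at rank $k$ compares the click probabilities $p_\pm=\alpha_k(1/2\pm\theta v_k)$. It satisfies $|y|\le8\theta|v_k|$ after a click and $|y|\le8\alpha_k\theta|v_k|$ otherwise. Its mean is at most the Kullback–Leibler divergence of $p_+$ from $p_-$. Hence, under either sign,
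$$\mathbb Ey\le\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le64\alpha_k\theta^2v_k^2,\qquad\mathbb Ey^2\le128\alpha_k\theta^2v_k^2.$$
We have $|4\ell y|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore
$$\log\mathbb Ee^{4\ell Y_q}\le n\theta^2\chi^2(256\ell+2048\ell^2)=\tfrac1{16}+\tfrac\ell2.$$
Markov's inequality gives $\Pr(Y_q>1/2)\le e^{-\ell}$.

Now condition on the log and on the learner's randomness, which fixes all $\sigma_q$. If $Y_q\le1/2$, the posterior odds of $\xi_q=1$ are at most $\sqrt e/15<1/9$, so its posterior probability is below $1/10$. The conditional mean of $\xi_q\sigma_q$ is thus at most $h\mathbf 1[Y_q>1/2]$. This proves claim 1.

With probability at least $1-Qe^{-\ell}$, all $Y_q$ are at most $1/2$. Suppose that this happens and that some exposure is changed. By (4), $\Delta\ge0$ requires
$$\sum_{q:\,\xi_q=1}\sigma_q\ge\tfrac12\sum_q\sigma_q>0.$$
By Markov's inequality, this has conditional probability at most $1/5$. Claim 2 follows. So does claim 3, because the change is strictly harmful with conditional probability at least $4/5$.

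Finally, assume (3) and take $\ell=2\log Q$. Chebyshev's inequality gives $\Pr(H<h/32)\le60/Q$. A learner that succeeds whenever $H\ge h/32$ would have $\Pr(\Delta>0)\ge0.9(1-60/Q)$. This contradicts claim 2, since $Q\ge8000$. Hence $H^*\ge h/32$, which gives the stated bound. ∎

**Evaluation versus improvement.** For fixed $\alpha$ and $\delta'$, the risk term in (1) is $O((nQ)^{-1/2})$ for every policy. Theorem 4.1 involves the same divergence, but with $\log Q$ in place of $Q$. Every fixed policy can therefore be evaluated to an accuracy far below the headroom, while no learner can reliably find a better one. The proof is unaffected by document features, as long as they are independent of the signs.

## 5 A Safe Learner that Pools Evidence across Queries

Consider first two documents with relevance difference $u=r_2-r_1$. Suppose we swap them with a probability proportional to a weight whose mean is $e^{tu}$. The expected gain is proportional to $ue^{tu}$. This is at least $u$ when the swap is right, and at least $-1/t$ when it is wrong. Averaging over $Q$ queries lets us tolerate weights noisy enough to reach $t$ of order $\sqrt{n\alpha_K\log Q}$.

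For longer lists, treating all pairs separately leads to factors that grow with $K$. We avoid them by chaining swaps along the list, so that their losses telescope. Our bound depends on
$$\Lambda=\sum_{k<K}\beta_k\sqrt k\,\log_2(2k).$$

### 5.1 Probes

A *probe* is a triple $(S,b,s)$. The *anchor* $S$ is an interval of ranks whose length is a power of two. The block length $b\le|S|$ is also a power of two, and $s\in\{+1,-1\}$ is a direction.

Put $I_0=S$. Let $I_1,\dots,I_M$ be all the consecutive complete blocks of length $b$ that follow $S$ (if $s=+1$) or precede it (if $s=-1$), numbered outwards from $S$. We allow $M=0$. For a query $q$, define
$$u_m=s\big(r_q(I_m)-r_q(S)\big),\qquad g_m=\max(u_m,0)\quad(0\le m\le M),\qquad g_{M+1}=0.$$
Thus $g_m>0$ when block $I_m$ and the anchor are in the wrong order on average. The *roughness* of the probe is
$$D_q(S,b,s)=\Big(\sum_{m=1}^{M+1}(g_m-g_{m-1})^2\Big)^{1/2}.$$

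### 5.2 Roughness bound on headroom

**Lemma 5.1.** *If $\operatorname{avg}_qD_q(S,b,s)\le\kappa/\sqrt b$ for every probe, then $H\le55\kappa\Lambda$.*

*Proof.* The first two steps take $s=+1$. The case $s=-1$ follows by reversing the list and negating the relevances. We omit $q$ until we average.

*Step 1: the largest block.* For an anchor of length $w$, let $\Gamma(S)=\max_mg_m$ in the probe $(S,w,+1)$, and let $D$ be the roughness of this probe. If $M=0$, then $\Gamma(S)=0$. Otherwise let $S'=S\cup I_1$. The blocks of $(S',2w,+1)$ are $I_2\cup I_3$, $I_4\cup I_5$, and so on. We claim that
$$\Gamma(S)\le\Gamma(S')+D.\tag{5}$$

We may assume that $\Gamma(S)=g_m>D$. Since $g_1\le D$ and $g_M\le D$, we have $2\le m<M$. So $I_m$ is merged with a neighbouring block $I_{m'}$. For this block $g_{m'}\ge\Gamma(S)-D>0$, and hence $u_{m'}\ge\Gamma(S)-D$. The mean of the merged block exceeds $r(S)$ by at least $\Gamma(S)-D/2$, while $r(S')-r(S)=u_1/2\le D/2$. This proves (5).

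Iterating (5) and averaging over queries gives
$$\operatorname{avg}_q\Gamma(S)\le\sum_{j\ge0}\frac\kappa{\sqrt{2^jw}}\le\frac{4\kappa}{\sqrt w}.\tag{6}$$

*Step 2: the largest documents.* Let $T_+(S)$ be the maximum of $\sum_{j\in J}(r_j-r(S))^+$ over sets $J$ of at most $w$ documents after $S$. For each block length $b\le w$, define a vector $g^{(b)}$ on the documents after $S$. It equals $g_m$ on block $I_m$ of the probe $(S,b,+1)$, and zero on leftover documents. Then $g^{(1)}_j=(r_j-r(S))^+$ and $g^{(w)}_j\le\Gamma(S)$.

Let $b<w$. On a block of length $2b$, the value of $g^{(2b)}$ lies between the two values of $g^{(b)}$. On an unpaired final block of length $b$, the vectors differ by $g_M-g_{M+1}$. Therefore
$$\|g^{(b)}-g^{(2b)}\|\le\sqrt b\,D(S,b,+1).$$
By telescoping and the Cauchy–Schwarz inequality,
$$T_+(S)\le w\Gamma(S)+\sqrt w\sum_{b<w}\sqrt b\,D(S,b,+1).$$
Together with (6), this yields
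$$\operatorname{avg}_qT_+(S)\le\kappa\sqrt w\,(4+\log_2w).\tag{7}$$
The same bound holds for $T_-(S)$, the maximum sum of $(r(S)-r_i)^+$ over at most $w$ documents before $S$.

*Step 3: the headroom.* Let $G_k$ be the sum of the $k$ largest relevances minus $r_1+\dots+r_k$. Summation by parts gives
$$H=\operatorname{avg}_q\sum_{k<K}\beta_kG_k.\tag{8}$$

Let $j_1<j_2<\dots$ be the documents beyond rank $k$ that enter an optimal top-$k$ set. Let $i_1,i_2,\dots$ be those that leave it. There are at most $\min(k,K-k)$ pairs, and $G_k=\sum_p(r_{j_p}-r_{i_p})$.

For a power of two $w$, consider the pairs with $w<p\le2w$. There are at most $w$ of them. Since $j_p\ge k+p$, the anchor $S_w=\{k+1,\dots,k+w\}$ lies strictly between $i_p$ and $j_p$. These pairs thus contribute at most $T_+(S_w)+T_-(S_w)$. The pair $p=1$ contributes at most $T_+(S_1)+T_-(S_1)$, also when $j_1=k+1$. By (7), summing over powers of two,
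$$\operatorname{avg}_qG_k\le4\kappa\,(4+\log_2k)\sum_{w\le k}\sqrt w\le55\kappa\sqrt k\,\log_2(2k).$$
Substitution into (8) completes the proof. ∎

### 5.3 The learner and its guarantee

Set
$$\lambda=n\alpha_K/8,\qquad L=3\log Q,\qquad\ell=L/80000,\qquad t_b=\sqrt{\ell\lambda b}.$$
Under (3), we have $\lambda\ge L$. The learner has three stages.

**Splitting.** Independently for each $(q,k)$, read a $\mathrm{Poisson}(n/4)$ number of its interactions. If any of these numbers exceeds $n$, return $\pi_0$. Keep each click with probability $\alpha_K/\alpha_k$, and assign it by a fair coin to one of two counts, $A_{qk}$ or $B_{qk}$. Write $A_q(I)=\sum_{k\in I}A_{qk}$.

**Proposing.** A *candidate* is an array $x=(x_1,\dots,x_Q)$ of promotions. We use two kinds.

- For each query $q$ and intervals $I$ before $J$, the *local* candidate has $x_q=e(J)-e(I)$ and is zero on other queries.
- For each probe $(S,b,s)$, the *pooled* candidate has, on every query,
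$$x_q=\sum_{m=1}^MW_{qm}\,s\big(e(I_m)-e(I_{m-1})\big),\qquad W_{qm}=\Big(1+\frac{st_b}{\lambda b}\Big)^{A_q(I_m)}\Big(1-\frac{st_b}{\lambda|S|}\Big)^{A_q(S)}.$$

The weights are positive because $t_b<\lambda b$, so each $x_q$ is a promotion.

**Testing.** Look for a candidate with
$$\langle x,B/\lambda\rangle>2\|x\|\sqrt{L/\lambda},\tag{9}$$
where the inner product and norm run over all $(q,k)$. If there is one, return a policy with exposures $\alpha+\epsilon x_q$ for a feasible $\epsilon>0$. Otherwise return $\pi_0$.

There are at most $2QK^4$ candidates, so the learner runs in polynomial time.

**Theorem 5.2.** *Under (3), this learner is $\delta$-safe. It achieves $\Delta>0$ with probability at least $1-\delta$ whenever $H>220\Lambda/t_1$. Hence, for an absolute constant $C$,*
$$H^*\le\frac{C\Lambda}{\sqrt{n\alpha_K\log Q}}.$$

*Proof.* We analyse the learner as if it could read any number of interactions. The actual learner differs only by returning $\pi_0$ when the log runs out. By the Poisson Chernoff bound, this has probability at most $QKe^{-n/2}\le\delta/4$. In the idealized version, all $A_{qk}$ and $B_{qk}$ are independent $\mathrm{Poisson}(\lambda r_{qk})$ variables.

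*Safety.* The candidates depend only on $A$. For fixed $x$, Bernstein's inequality for Poisson sums [3] states that, with probability at least $1-2e^{-L}$,
$$|\langle x,B/\lambda-r\rangle|\le\|x\|\sqrt{2L/\lambda}+\|x\|_\infty L/(3\lambda)\le2\|x\|\sqrt{L/\lambda}.$$
Since $K\le\delta Q^{1/3}$, this holds for all candidates except with probability $4QK^4e^{-L}\le\delta/4$. On that event, (9) implies $\langle x,r\rangle>0$, and so $\Delta>0$. This proves safety.

Call a candidate *strong* if $\langle x,r\rangle>4\|x\|\sqrt{L/\lambda}$. On the same event, every strong candidate passes (9). It remains to show that a strong candidate exists with probability at least $1-\delta/2$. Local candidates are not random, so we may assume that none of them is strong.

*Choosing a probe.* By Lemma 5.1 with $\kappa=4/t_1$, some probe has $\operatorname{avg}_qD_q>4/t_b$. Fix this probe and its pooled candidate $x$, and write $t=t_b$. For each query, put
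$$z_m=tu_m,\qquad f_m=e^{z_m/2}\quad(0\le m\le M),\qquad f_{M+1}=0,\qquad V_q=\sum_{m=1}^{M+1}(f_m-f_{m-1})^2.$$
The map $f\mapsto(2/t)\log\max(f,1)$ sends $f_m$ to $g_m$ and is $(2/t)$-Lipschitz. Hence $D_q\le2\sqrt{V_q}/t$, and Jensen's inequality gives $\operatorname{avg}_qV_q>4$.

*The mean gain.* If $X\sim\mathrm{Poisson}(\mu)$, then $\mathbb E(1+a)^X=e^{a\mu}$. It follows that
$$\mathbb EW_{qm}=e^{z_m},\qquad\mathbb EW_{qm}^2\le e^{2z_m+2\ell}.\tag{10}$$
From $\log a\le a-1$ with $a=f_{m-1}/f_m$, we obtain
$$(z_m-z_{m-1})e^{z_m}\ge2f_m^2-2f_mf_{m-1}=(f_m^2-f_{m-1}^2)+(f_m-f_{m-1})^2.$$
The first bracket telescopes to $f_M^2-1$. Therefore
$$\mathbb E\big[t\langle x_q,r_q\rangle\big]=\sum_{m=1}^M(z_m-z_{m-1})e^{z_m}\ge V_q-1.$$
Summing over queries gives $\mathbb E[t\langle x,r\rangle]>3Q$.

*The fluctuations.* No local candidate is strong, and every $I_m$ has length at least $b$. So for all $0\le m'<m\le M$,
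$$z_m-z_{m'}\le4t\sqrt{\frac{2L}{b\lambda}}=\sqrt{32\ell L}=\frac L{50}=:z^*.$$
In particular, $z_m\le z^*$. Our constants satisfy $e^{2z^*+\ell}\le Q^{1/8}$.

Next, $|z_m-z_{m-1}|e^{z_m}\le e^{2z^*}$. Indeed, the left side is at most $z^*e^{z^*}$ if $z_m\ge z_{m-1}$, and at most $(z^*-z_m)e^{z_m}\le e^{z^*-1}$ otherwise. By (10) and Minkowski's inequality, $t\langle x_q,r_q\rangle$ has standard deviation at most $KQ^{1/8}$. The queries are independent, so Chebyshev's inequality gives
$$\Pr\big(t\langle x,r\rangle\le2Q\big)\le K^2Q^{-3/4}\le\delta/10.$$

Finally, $\|x_q\|^2\le(2/b)\sum_mW_{qm}^2$. Using (10) and $32\ell L=(z^*)^2\le e^{2z^*}$,
$$\mathbb E\Big[\big(4t\|x\|\sqrt{L/\lambda}\big)^2\Big]\le32\ell L\,QKe^{2z^*+2\ell}\le KQ^{5/4}.$$
By Markov's inequality, $4t\|x\|\sqrt{L/\lambda}<Q$ except with probability $KQ^{-3/4}\le\delta/10$. Thus $x$ is strong with probability at least $1-\delta/5$, which completes the proof. ∎

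## 6 Results and Discussion

### 6.1 The threshold for standard position biases

**Corollary 6.1.** *Let $\alpha_k=k^{-\eta}$ with $\eta>1/2$. Under (3),*
$$H^*=\Theta\big(1/\sqrt{n\alpha_K\log Q}\big),$$
*with constants that depend only on $\eta$.*

*Proof.* The last term of (2) gives $\chi\ge(1-2^{-\eta})/\sqrt{\alpha_K}$. Since $\beta_k\le\eta k^{-\eta-1}$, we have $\Lambda\le\eta\sum_{k\ge1}k^{-\eta-1/2}\log_2(2k)<\infty$. Apply Theorems 4.1 and 5.2. ∎

The list length thus enters the rate only through the exposure of the last rank. For any other fixed $\alpha$, the two theorems give $H^*=\Theta((n\log Q)^{-1/2})$ under (3), with constants that depend on $\alpha$.

### 6.2 Comparison with exposure-based risk minimization

**Theorem 6.2.** *Fix $\alpha$. There are $c,C>0$, depending only on $\alpha$, such that the following hold for all $n,Q\ge C$, when (1) is maximized over all policies.*

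1. *There is an instance with $H\ge c/\sqrt n$ on which, with probability at least $1-C/Q$, every maximizer has $\Delta<0$, simultaneously for all $\delta'\in(0,1]$.*
2. *If $\delta'\ge1/Q$ and $H\ge C/\sqrt n$, then with probability at least $1-C/Q$ every maximizer has $\Delta>0$.*

*Proof.* All constants below are positive and depend only on $\alpha$.

For claim 1, take $v$ as in Theorem 4.1 and set $r_{qk}=1/2+\xi_qv_k/\sqrt n$. Let $\xi_q=1$ for exactly $\lceil pQ\rceil$ queries and $\xi_q=-1$ for the rest, where $p$ is a small constant chosen below. Then $H\ge p\chi^2/\sqrt n$.

Let $X_q=\sqrt n(\hat r_q-\frac12\mathbf 1)$. Its second moments are bounded, and it converges to a nondegenerate Gaussian vector as $n\to\infty$. So for large $n$, the event
$$E_q=\{X_{qK}-X_{q,K-1}>1,\ \|X_q\|<2\}$$
has probability at least $c_0$ when $\xi_q=-1$.

Let $x_q=\rho_q-\alpha$ be the exposure changes of a maximizer. The first-order conditions of (1) show that there is a number $\nu\ge0$, common to all queries, such that $x_q$ maximizes
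$$F_q(x)=\langle x,X_q\rangle-\nu\sum_kx_k^2/\alpha_k$$
over feasible changes. Put $\mu=1/\max(1,\nu)$.

Since $F_q(x_q)\ge F_q(0)=0$ and the feasible set is bounded, $\|x_q\|\le C_0\mu(1+\|X_q\|)$. For a bound in the other direction, let $a=\alpha_K\beta_{K-1}\mu/4$. The change $a(e_K-e_{K-1})$ is feasible, and on $E_q$ its value is at least $a-2\nu a^2/\alpha_K\ge a/2$. On this event $F_q(x_q)\le2\|x_q\|$, so $\|x_q\|\ge a/4$.

As $v$ is strictly increasing, $\langle x,v\rangle$ lies between two positive constant multiples of $\|x\|$ for every promotion $x$. Therefore
$$Q\sqrt n\,\Delta=\sum_q\xi_q\langle x_q,v\rangle\le\mu\Big[C_1\sum_{q:\,\xi_q=1}(1+\|X_q\|)-c_1\sum_{q:\,\xi_q=-1}\mathbf 1[E_q]\Big].$$
The bracket does not depend on $\delta'$. It is a sum of $Q$ independent terms of bounded variance. For small $p$ and large $Q$, its mean is at most $-c_2Q$. By Chebyshev's inequality, it is negative with probability at least $1-C/Q$.

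For claim 2, the IPS estimate of any policy's gain has error at most $C_2\operatorname{avg}_q\|\hat r_q-r_q\|$. This quantity has mean $O(n^{-1/2})$ and variance $O(1/(nQ))$. The risk term is at most $\sqrt{(Z+\chi^2)/n}$ when $\delta'\ge1/Q$. Hence, with probability at least $1-C/Q$, every maximizer has $\Delta\ge H-C_3/\sqrt n$. Taking $C>C_3$ completes the proof. ∎

Fix $\alpha$ and $\delta$, let $Q$ be large, and consider a headroom $\varepsilon$ below a small constant times $1/\log Q$. Exposure-based CRM needs order $\varepsilon^{-2}$ interactions per query to guarantee an improvement. The optimal requirement is of order $\varepsilon^{-2}/\log Q$.

Gupta et al. [5] suggest that their initial period of low performance might disappear if the logging policy were known. Theorem 6.2 shows that it persists in the tabular setting. This does not contradict their bound for a fixed policy. The risk term has zero gradient at $\pi_0$, so increasing its weight shrinks the harmful step without changing the sign of its effect.

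### 6.3 The size of the improvement

By Theorem 4.1, at headroom of order $(n\ell)^{-1/2}$ only a fraction $O(e^{-\ell})$ of it is recoverable on average over the hard instances. Gains near the threshold must therefore be small. For fixed $\alpha$, a simple rule shows that exponential decay in $\ell$ is the right behaviour. Its guarantee is in expectation, and we do not claim that it is $\delta$-safe.

**Proposition 6.3.** *Let $1\le\ell\le n\alpha_K$, $t=\sqrt{\ell n\alpha_K}$ and $\beta=\min_k\beta_k$. Some learner satisfies*
$$\mathbb E\Delta\ge\frac{\beta}{2KZ}\,e^{-2\ell}H$$
*on every instance with $H\ge2Z/(\beta t)$.*

*Proof.* Fix a query. Keep each click at rank $k$ with probability $\alpha_K/\alpha_k$, and let $\tilde c_{ik}$ indicate a kept click in interaction $i$. With $\gamma=\sqrt{\ell/(n\alpha_K)}\le1$, put
$$W_k=\prod_{i=1}^n\big(1+\gamma(\tilde c_{i,k+1}-\tilde c_{ik})\big),\qquad\bar W_k=\min(W_k,e^{2\ell}).$$
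Swap ranks $k$ and $k+1$ with probability $e^{-2\ell}\bar W_k/K$, on mutually exclusive events. Write $u_k=r_{k+1}-r_k$.

If $u_k\le0$, then $u_k\mathbb E\bar W_k\ge u_ke^{tu_k}\ge-1/(et)$.

If $u_k=0$, then $\mathbb EW_k=1$ and $\mathbb EW_k^2\le e^{2\ell}$. The inequality $\bar W_k\ge W_k-e^{-2\ell}W_k^2/4$ gives $\mathbb E\bar W_k\ge3/4$. This bound extends to $u_k>0$, because $W_k$ is nondecreasing in the clicks at rank $k+1$.

Finally, (8) and $G_k\le k\sum_ju_j^+$ give $H\le Z\operatorname{avg}_q\sum_ku_k^+$. Since $\sum_k\beta_k\le1$,
$$\mathbb E\Delta\ge\frac{e^{-2\ell}}K\Big(\frac{3\beta H}{4Z}-\frac1{et}\Big)\ge\frac\beta{2KZ}\,e^{-2\ell}H.\qquad∎$$

## 7 Conclusion

For tabular CLTR with a deterministic logging policy, under conditions (3), safe improvement becomes possible at headroom of order $(n\log Q)^{-1/2}$. The exposure-based divergence yields a lower bound for every learner, while exposure-based risk minimization needs a factor of order $\log Q$ more interactions than is optimal.

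Our constants are large and unoptimized, so the learner of Section 5 establishes a rate and is not a practical recommendation. We do not determine the exact dependence on $K$ when position bias decays as slowly as $k^{-1/2}$, or more slowly. The lower bound also does not cover stochastic production policies, or features that predict where production errs. Saving more than a logarithmic factor in the worst case requires such a departure from our setting.
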